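\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\adet}{\alpha^{det}}
\newcommand{\afp}{\alpha^{fp}}
\newcommand{\MD}{M_{\mathcal{D}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\takeaway}[1]{\medskip\noindent\fbox{\parbox{0.96\linewidth}{\textbf{Takeaway.} #1}}\medskip}

\title{A Pointwise Proof of the Trade-off for Stateful Defenses against Query-Based Black-Box Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stateful defenses protect a classifier by flagging queries that resemble earlier ones, at the price of flagging some benign queries too. Hooda et al.\ (2023) bounded the detection rate of such a defense in terms of its false positive rate, for any bi-Lipschitz feature extractor. Their proof estimates the two rates separately and then eliminates the similarity threshold between the estimates. This work obtains the same bound from one pointwise chain of three inequalities on the length of a detected perturbation. The chain needs the upper Lipschitz bound only on average, so it also yields a stronger statement that allows discontinuous feature extractors. We further give a shorter proof of a stronger bound for their quantization model.
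\end{abstract}

\section{Introduction}

An attacker who can only query a classifier can still construct adversarial examples, typically by probing many points near one input \citep{ilyas}. Stateful defenses look for this pattern by comparing each query with stored ones \citep{chen,li,choi}. A generous notion of similarity catches more probes, but it also flags more benign queries.

\citet{hooda} quantified this tension. Their main result, Theorem~3.2, bounds the detection rate in terms of the false positive rate, the distortion of the feature extractor, the spread of the data, and the scale of the attacker's noise. Theirs is the closest earlier work, and the only proof of this result that we know. It turns each rate into a probability about distances in input space, applies the chi distribution to one and Markov's inequality to the other, and combines the results.

This work replaces that two-branch argument with a direct bound on the length of any detected perturbation. We prove the theorem with the same hypotheses and constants. The original proof is already short, so the saving is modest in absolute terms. The ingredients (the Lipschitz bounds, a first-moment estimate, and the law of a Gaussian norm) are those of Hooda et al. Our contribution is to take the first moment in feature space and argue pointwise, which removes both intermediate probability estimates and the step that combines them.

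\section{Background}

\subsection{Black-box Attacks}

Attacks such as NES \citep{ilyas} estimate a gradient at an image $\x\in\mathbb{R}^d$ from the model's answers at points $\x+\bd$. Unless stated otherwise, $\bd\sim\mathcal{N}(0,\mathbf{I}_d\beta^2)$ is independent of $\x$, and $\beta>0$. All norms are Euclidean.

\subsection{Stateful Defenses}

A defense has a feature extractor $H:\mathbb{R}^d\to\mathbb{R}^y$ and a threshold $\tau\ge0$. For example, \citet{chen} use a learned encoder, while Blacklight \citep{li} and PIHA \citep{choi} use hashes. \citet{feng} evade such defenses by adapting their perturbations, and \citet{lee} respond with randomized quantization and a temporal test.

Let $\x_1,\x_2$ be two random natural queries. As in Equations~(13) and~(14) of \citet{hooda}, each rate concerns a comparison with one stored query:
\begin{align*}
\adet&=\PP\big[\|H(\x+\bd)-H(\x)\|\le\tau\big],\\
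\afp&=\PP\big[\|H(\x_1)-H(\x_2)\|\le\tau\big].
\end{align*}

\section{Trade-offs between Detection and False Positives}

We treat the quantization model first and the main theorem second. In both cases the proof locates a set that must contain $\bd$ for detection to occur: a cube in the first, and a ball in the second. Neither proof uses the other.

\subsection{Toy Model}

\noindent\textbf{Feature extractor.} Let $H(\x)=\lfloor\x+\mathbf{0.5}\rfloor$ round each coordinate, and let $\tau=0$.

\noindent\textbf{Natural Query Distribution.} Hooda et al.\ draw $\x$ from a Gaussian centered at a lattice point. We allow any distribution. We use only that $\afp\in[0,1]$, so their convention for false positives in this model is covered as well.

The outer inequality below is their Theorem~3.1.

\begin{theorem}\label{thm:toy}
Let $q=2-2\Phi(0.5\beta^{-1})$, where $\Phi$ is the standard normal distribution function. Then
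\[
\adet\le(1-q)^d\le1-q^d(1-\afp).
\]
\end{theorem}

\begin{proof}
Given $\x$, detection confines each of the $d$ independent coordinates of $\bd$ to an interval of length $1$. The Gaussian density decreases with distance from $0$, so such an interval has at most the mass of $[-0.5,0.5]$, which is $1-q$. Hence $\adet\le(1-q)^d\le1-q\le1-q^d(1-\afp)$.
\end{proof}

The centering observation also appears in the original proof, and is the one-dimensional case of an inequality of \citet{anderson}. Using it for every $\x$ avoids the original's restriction to the event that $\x$ rounds to its own lattice point.

\takeaway{In the toy model, detection decays exponentially with the dimension, whatever the false positive rate.}

\subsection{General Analysis}

Now let the natural queries have any distribution, with expected spread $\MD=\EE\|\x_1-\x_2\|$. Suppose that $0<K_L\le K_U$ and
\begin{equation}\label{eq:lip}
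K_L\|\bu-\bv\|\le\|H(\bu)-H(\bv)\|\le K_U\|\bu-\bv\|
\qquad\text{for all }\bu,\bv\in\mathbb{R}^d.
\end{equation}
Write $\gamma(s,z)=\int_0^z t^{s-1}e^{-t}\,dt$ and $\Gamma(s)=\gamma(s,\infty)$. If $\afp=1$ or $\MD=\infty$, the bound below is read as $\adet\le1$, so we exclude these cases.

\begin{theorem}[Hooda et al., Theorem 3.2]\label{thm:main}
Under~\eqref{eq:lip},
\[
\adet\le\frac{1}{\Gamma(\frac d2)}\,
\gamma\left(\frac d2,\frac12\left(\frac R\beta\right)^2\right),
\qquad\text{where}\quad
R=\frac{K_U}{K_L}\,\frac{\MD}{1-\afp}.
\]
\end{theorem}

\begin{proof}
Whenever $\x+\bd$ is detected,
\begin{equation}\label{eq:chain}
(1-\afp)K_L\|\bd\|\;\le\;(1-\afp)\,\tau\;\le\;\EE\|H(\x_1)-H(\x_2)\|\;\le\;K_U\MD.
\end{equation}
The outer steps are the two halves of~\eqref{eq:lip}. The middle step holds because the distance being averaged is nonnegative and exceeds $\tau$ with probability $1-\afp$. Thus $\adet\le\PP[\|\bd\|\le R]$. This is the stated bound, since polar coordinates show that $t=\|\bd\|^2/(2\beta^2)$ has density proportional to $t^{d/2-1}e^{-t}$.
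\end{proof}

\takeaway{No perturbation longer than $R$ is ever matched to its source image. The Gamma functions only record the Gaussian mass of the ball of radius $R$.}

\section{Discussion}

The proof of the main theorem is complete. We now compare it with the original through three questions:

\medskip
\noindent\textbf{Q1. Which steps of the original proof are gone?}

\noindent\textbf{Q2. How much of the Lipschitz assumption is needed?}

\noindent\textbf{Q3. Is there slack left in the argument?}

\subsection{Q1. Steps of the Proof}

The original proof first establishes two probability estimates,
\[
\adet\le\PP\big[\|\bd\|\le\tau/K_L\big],
\qquad
\afp\ge\PP\big[\|\x_1-\x_2\|\le\tau/K_U\big].
\]
It then concludes by naming the chi distribution and Markov's inequality. To carry out that conclusion, one complements the second estimate, applies Markov's inequality at level $\tau/K_U$ (treating $\tau=0$ separately), solves for $\tau$, and substitutes into the first estimate by monotonicity.

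The chain~\eqref{eq:chain} replaces all of this except the evaluation of the Gaussian mass. It involves no tail probability of $\|\x_1-\x_2\|$ and never divides by $\tau$. Probabilities are compared once, at the end.

\subsection{Q2. Lipschitz Constants of the Feature Extractor}

The original estimate for $\afp$ applies the upper Lipschitz bound pair by pair. In~\eqref{eq:chain}, that bound serves only to control the mean feature distance $M_H=\EE\|H(\x_1)-H(\x_2)\|$. Stopping one step early dispenses with it.

\begin{corollary}\label{cor}
Let $H$ be measurable, with $\|H(\bu)-H(\bv)\|\ge K_L\|\bu-\bv\|-b$ for all $\bu,\bv$, where $K_L>0$ and $b\ge0$. If $\afp<1$, then for any joint distribution of $\x$ and $\bd$,
\[
\adet\le\PP\left[\|\bd\|\le\frac1{K_L}\left(b+\frac{M_H}{1-\afp}\right)\right].
\]
\end{corollary}

\begin{proof}
On detection, $(1-\afp)(K_L\|\bd\|-b)\le(1-\afp)\tau\le M_H$, as in~\eqref{eq:chain}.
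\end{proof}

The corollary covers the rounding map, which violates both halves of~\eqref{eq:lip}. Rounding moves a point by at most $\sqrt d/2$, so we may take $K_L=1$ and $b=\sqrt d$.

It can also improve the bound when~\eqref{eq:lip} holds. Let $d\ge2$, let natural queries have last coordinate $0$, and let $H$ multiply that coordinate by $\kappa\ge1$ and fix the others. Then $K_L=1$, $K_U=\kappa$, $M_H=\MD$, and $\afp$ does not depend on $\kappa$. As $\kappa\to\infty$, the bound of Theorem~\ref{thm:main} tends to $1$, while that of Corollary~\ref{cor} with $b=0$ stays at a constant below $1$.

\subsection{Q3. Tightness of the Trade-off}

The middle step of~\eqref{eq:chain} is the classical argument for Markov's inequality, and every proof of the theorem must establish an inequality of this kind. To see this, take $H$ to be the identity. Then $\adet=\PP[\|\bd\|\le\tau]$ is strictly increasing in $\tau$, so the theorem says exactly that $\tau\le R$, that is,
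\[
\tau\,\PP\big[\|\x_1-\x_2\|>\tau\big]\le\EE\|\x_1-\x_2\|.
\]
Moreover, a longer argument could not give a substantially better bound in high dimension from the same parameters.

\begin{theorem}\label{thm:tight}
Fix $0<K_L\le K_U$, $M>0$, $\beta>0$ and $\alpha\in(0,1)$. Put $\kappa=K_U/K_L$ and $k=\lceil1/\alpha\rceil$, and let $d\ge k+3$. Consider all extractors satisfying~\eqref{eq:lip}, thresholds, and i.i.d.\ natural queries for which $\MD=M$ and $\afp=\alpha$. The bound of Theorem~\ref{thm:main} exceeds the supremum of $\adet$ over these choices by at most
\[
\frac{k(\kappa^2-1)}{2\sqrt{\pi(d-k-2)}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tight}. The gap is zero when $K_L=K_U$. For fixed $\kappa$ and $\alpha$, it tends to zero as $d\to\infty$, uniformly in $M$ and $\beta$.

\section{Conclusion}

The trade-off of Hooda et al.\ follows from one chain of inequalities that bounds the length of a detected perturbation. The same chain shows that the mean feature distance between natural queries can stand in for the upper Lipschitz bound. Like the original theorem, our statements concern pairwise comparisons, and make no claim about the chance of matching some entry of a large buffer. The separate result of Hooda et al.\ on gradient estimation is not used here, and is discussed in Appendix~\ref{app:grad}.

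\begin{thebibliography}{9}

\bibitem[Anderson(1955)]{anderson}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society}, 6:170--176, 1955.

\bibitem[Chen et~al.(2020)]{chen}
S.~Chen, N.~Carlini, and D.~Wagner. Stateful detection of black-box adversarial attacks. In \emph{ACM Workshop on Security and Privacy on Artificial Intelligence}, 2020. arXiv:1907.05587.

\bibitem[Choi et~al.(2023)]{choi}
S.-H. Choi, J.~Shin, and Y.-H. Choi. PIHA: Detection method using perceptual image hashing against query-based adversarial attacks. \emph{Future Generation Computer Systems}, 2023.

\bibitem[Feng et~al.(2023)]{feng}
R.~Feng, A.~Hooda, N.~Mangaokar, K.~Fawaz, S.~Jha, and A.~Prakash. Stateful defenses for machine learning models are not yet secure against black-box attacks. arXiv:2303.06280, 2023.

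\bibitem[Hooda et~al.(2023)]{hooda}
A.~Hooda, N.~Mangaokar, R.~Feng, K.~Fawaz, S.~Jha, and A.~Prakash. Theoretically principled trade-off for stateful defenses against query-based black-box attacks. In \emph{2nd ICML Workshop on New Frontiers in Adversarial Machine Learning}, 2023. arXiv:2307.16331.

\bibitem[Ilyas et~al.(2018)]{ilyas}
A.~Ilyas, L.~Engstrom, A.~Athalye, and J.~Lin. Black-box adversarial attacks with limited queries and information. In \emph{ICML}, 2018.

\bibitem[Lee et~al.(2026)]{lee}
D.~Z. Lee, H.~Fang, and E.-C. Chang. Enhancing stateful detection of adversarial attacks with soft-labels' temporality and robust similarity approximations. arXiv:2606.21592, 2026.

\bibitem[Li et~al.(2022)]{li}
H.~Li, S.~Shan, E.~Wenger, J.~Zhang, H.~Zheng, and B.~Y. Zhao. Blacklight: Scalable defense for neural networks against query-based black-box attacks. In \emph{USENIX Security Symposium}, 2022. arXiv:2006.14042.

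\end{thebibliography}

\appendix
\section{Supplementary Proofs}

Nothing in this appendix is needed for Theorems~\ref{thm:toy} and~\ref{thm:main}.

\subsection{Proof for Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
Over probability vectors $(p_1,\dots,p_k)$, the sum $\sum_i p_i^2$ takes every value in $[1/k,1]$. Choose a vector for which it equals $\alpha$. Put $s=M/(1-\alpha)$, and let a natural query equal $(s/\sqrt2)\mathbf{e}_i$ with probability $p_i$, where $\mathbf{e}_i$ is the $i$th standard basis vector. Two independent queries coincide with probability $\alpha$ and are otherwise at distance $s$. Hence $\MD=M$.

Let $H$ multiply the first $k$ coordinates by $K_U$ and the others by $K_L$. Then~\eqref{eq:lip} holds, and every $\tau\in[0,K_Us)$ gives $\afp=\alpha$ and $R=\kappa s$.

Let $A$ and $B$ be the squared norms of the first $k$ and the last $d-k$ coordinates of $\bd/\beta$. They are independent chi-square variables. With $r=(R/\beta)^2$, the bound of Theorem~\ref{thm:main} is $\PP[A+B\le r]$, while $\adet\to\PP[\kappa^2A+B<r]$ as $\tau\uparrow K_Us$. Conditioning on $A$ bounds the difference by
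\[
\PP[r-\kappa^2A\le B\le r-A]\le(\kappa^2-1)\,\EE[A]\,\sup f=k(\kappa^2-1)\sup f,
\]
where $f$ is the density of $B$. With $a=(d-k-2)/2>0$, this density is $f(t)=(t/2)^ae^{-t/2}/(2\Gamma(a+1))$ for $t>0$, and it is largest at $t=2a$. Stirling's inequality, $\Gamma(a+1)\ge\sqrt{2\pi a}\,(a/e)^a$ for $a>0$, gives $\sup f\le1/(2\sqrt{2\pi a})$, as required.
\end{proof}

\subsection{The Gradient Estimation Bound}\label{app:grad}

Theorem~4.1 of \citet{hooda} concerns a gradient $\nabla$ and a matrix $G$ with $k$ rows drawn from $\mathcal{N}(0,\mathbf{I}_d\beta^2)$. It asserts, for $0\le\epsilon\le1$, that
\[
\PP\big[(1-\epsilon)\|\nabla\|\le\|G\nabla\|\le(1+\epsilon)\|\nabla\|\big]\ge1-2\exp\left(-k-\frac{1+\epsilon}{2\beta^2}\right).
\]
We do not reprove it, because it fails as stated. Take $\nabla\ne0$, $k=1$, $\beta=0.1$ and $\epsilon=0.5$. Then $\|G\nabla\|/\|\nabla\|$ has the law of $0.1|Z|$ for a standard normal $Z$. The left side is at most $\PP[Z^2\ge25]\le1/25$, whereas the right side is $1-2e^{-76}$. This does not affect their trade-off theorems.

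\end{document}
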